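# Private PAC learning with unbounded ε: a log-star law for infinite cardinals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much of the impossibility of privately learning thresholds survives when the privacy parameter $\epsilon$ need only be finite and may depend on the two neighboring samples. We call such algorithms *deniable*. If a class contains more than $\beth_{m-1}$ thresholds, then no deniable algorithm, proper or not, learns it from $m$ examples. Under the Generalized Continuum Hypothesis this bound is tight for every class, up to a factor proportional to its VC dimension. Thus the log-star conjecture, recently refuted for differential privacy, has a true analogue for infinite cardinals. We also show that deniable learnability of thresholds over $\omega_\omega$ is independent of ZFC, although ZFC rules out proper learners.

## 1 Introduction

A learning algorithm is differentially private if there is one number $\epsilon$ that bounds, for all pairs of neighboring samples, how well the output distinguishes between them. Lower bounds usually fix $\epsilon$ to be a small constant. This leaves open whether the obstacle is the size of $\epsilon$ or something more basic:

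> Which classes can be learned so that the output almost never *proves* that a given example was used?

Thresholds are the natural first case. Bun, Nissim, Stemmer and Vadhan [BNSV15] showed that proper private learners for thresholds over $n$ points need $\Omega(\log^* n)$ examples. Alon, Livni, Malliaris and Moran [ALMM19] used Ramsey's theorem to extend this to improper learners, and deduced that privately learnable classes have finite Littlestone dimension. Their theorem takes $\epsilon=0.1$ and $\delta=O(1/(m^2\log m))$, where $m$ is the sample size. Dharangutte and Sanyal [DS26] relaxed the second condition to $\delta\le c/m$ for a small constant $c$. The dependence on $n$ is optimal up to lower-order factors [CLNSS23].

Here we remove the condition on $\epsilon$ by exchanging two quantifiers: for each pair of neighboring samples we ask only for *some* finite $\epsilon$. This requirement is far too weak for practical use. On a countable domain it is essentially free, since a deterministic learner has countably many possible outputs and we can give each of them a tiny extra probability. The theorem of [ALMM19] therefore becomes false as stated.

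We show that it reappears on larger domains, in the same form. The sample complexity is again at least the number of logarithms needed to make the domain small, where "small" now means countable.

### 1.1 Thresholds vs. deniable learning

It was conjectured that, apart from the VC dimension, the $\log^*$ bound accounts for the whole cost of privacy, so that $\mathrm{poly}(\mathrm{VC},\log^*\mathrm{Ldim})$ examples always suffice (see [Yan25, ST26]). Stemmer and Tsfadia [ST26] refuted this. Their classes have VC dimension two and Littlestone dimension $L$, and need $\Omega(L\log L)$ examples, matching the general upper bound of Moran and Yan [MY26].

For deniable learning the situation is different. Assuming the Generalized Continuum Hypothesis (GCH), shattered sets and embedded thresholds are the only obstacles, however large the domain. The proof rests on an interpolation lemma: if a class contains few thresholds, then a party holding a set of points and a party holding a concept can each write down a short list, without communicating, so that both lists contain a common concept that labels the points correctly.

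Our results concern infinite domains. They do not narrow the gaps that remain for ordinary privacy on finite ones.

**Related work.** Privacy parameters that depend on the data appear in per-instance privacy [Wan19]. A different way around the lower bound of [ALMM19] is to let the sample size depend on the distribution [BKK+22]. The closest earlier use of set theory in learning is by Ben-David, Hrubeš, Moran, Shpilka and Yehudayoff [BHMSY19], who showed that learnability of a certain non-private estimation problem is independent of ZFC. Their argument and ours share a combinatorial ingredient due to Kuratowski [Kur51]. Other borrowed ideas are credited where they are used.

**Organization.** Section 2 states the results and Section 3 gives definitions and background. Sections 4, 5 and 6 prove the lower bound, the upper bound and the independence result.

## 2 Main Results

Let $\beth_0=\aleph_0$ and $\beth_{k+1}=2^{\beth_k}$. For a class $H$ put
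$$\ell(H)=\min\{k\ge 0 : H\text{ contains at most }\beth_k\text{ thresholds}\},$$
with $\ell(H)=\infty$ if there is no such integer. This is the analogue of $\log^*$ of the number of thresholds in $H$. A *deniable learner* is a $(\frac1{16},\frac1{16})$-accurate learner with $m$ examples that is $\delta$-deniable for some $\delta\le\frac1{2m}$. These terms are defined in Section 3.

**Theorem 1 (Many thresholds are not deniably learnable).** *Let $H$ contain more than $\beth_{m-1}$ thresholds, and let $A$ be a $\delta$-deniable algorithm that takes $m$ examples. For every $\gamma>0$ there is a finitely supported realizable distribution $D$ such that*
$$\mathop{\mathbb E}_{S\sim D^m,\ h\sim A(S)} L_D(h)\ \ge\ \frac12-\frac{\delta m}{4}-\gamma .$$
*In particular, every deniable learner for a class $H$ uses more than $\ell(H)$ examples.*

For ordinary $(\epsilon,\delta)$-privacy, with any finite $\epsilon$, the proof gives the same inequality for thresholds over every infinite ordered set.

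The constant $\frac14$ is exact on the distributions used in the proof. Suppose $\delta m\le1$. With probability $\delta m$ output the threshold at a random input point, and otherwise output a random constant function. This algorithm is $(0,\delta)$-private, and its expected loss on those distributions tends to $\frac12-\frac{\delta m}4$.

**Theorem 2 (Thresholds are the only obstacle).** *Assume GCH. Let $H$ have finite VC dimension $d\ge1$ and let $\ell(H)<\infty$. For every $\delta>0$ there is a proper, $\delta$-deniable, $(\frac1{16},\frac1{16})$-accurate learner for $H$ with*
$$m=O\big(d\,(\ell(H)+1)\big).$$
*The implicit constant is absolute.*

Every learner needs $\Omega(d)$ examples [BEHW89], so the two theorems give a characterization.

**Corollary 3.** *Assume GCH. A class $H$ has a deniable learner if and only if both its VC dimension and $\ell(H)$ are finite. For each fixed positive VC dimension, the optimal sample size is $\Theta(\ell(H)+1)$.*

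For ordinary privacy, proper and improper learners for thresholds obey the same $\log^*$ bound. For deniable learning, whether they differ depends on the axioms.

**Theorem 4 (The power of improper learning is independent of ZFC).** *Let $H$ be the class of thresholds over the ordinal $\omega_\omega$.*

1. *$H$ has no proper deniable learner.*
2. *Under GCH, $H$ has no deniable learner.*
3. *Under Martin's axiom and $2^{\aleph_0}>\aleph_\omega$, $H$ has a deniable learner with $\delta=0$.*

The hypotheses of Items 2 and 3 are each consistent with ZFC, provided ZFC is consistent (see [Jec03]).

## 3 Preliminaries

### 3.1 PAC learning

A class is a nonempty set $H\subseteq\{\pm1\}^X$, and its members are *concepts*. A sample is a sequence of examples from $X\times\{\pm1\}$. Distributions $D$ over examples are countably supported, so no questions of measurability arise. The loss of $h$ is $L_D(h)=\Pr_{(x,y)\sim D}[h(x)\ne y]$, and $D$ is *realizable* if some concept has loss zero.

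An algorithm assigns to each sample $S$ of size $m$ a probability measure $A(S)$ on $\{\pm1\}^X$, with the product $\sigma$-algebra. It is *proper* if each $A(S)$ is a countably supported distribution over $H$. It is *$(\alpha,\beta)$-accurate* if, for each realizable $D$, its output on $S\sim D^m$ has loss at most $\alpha$ with probability at least $1-\beta$. A $(\frac1{16},\frac1{16})$-accurate learner has expected loss at most $\frac18$. Conversely, expected loss at most $\frac1{256}$ implies this accuracy by Markov's inequality.

We use the standard generalization bound [BEHW89]. If $H$ has VC dimension $d\ge1$, then $n=O(d\log(1/\eta)/\eta)$ examples from a realizable distribution ensure that, with probability at least $1-\eta$, all consistent concepts have loss at most $\eta$. Any rule that selects a consistent concept thus has expected loss at most $2\eta$.

**Thresholds.** On a linear order, the threshold at $y$ labels $x$ by $+1$ exactly when $x\ge y$. For a cardinal $\kappa$, we say that $H$ *contains $\kappa$ thresholds* if there are a linear order $L$ of size $\kappa$, points $x_i$ and concepts $h_i$ for $i\in L$, such that $h_j(x_i)=+1$ exactly when $j\le i$.

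**Claim 5.** *Let $J$ be an infinite well-ordered set and let $s\in\{\pm1\}$. If there are points $x_i$ and concepts $h_j$, indexed by $J$, with $h_j(x_i)=s$ for $j<i$ and $h_j(x_i)=-s$ for $j>i$, then $H$ contains $|J|$ thresholds.*

*Proof.* Take $|J|$ disjoint pairs of consecutive indices. If $s=+1$, keep the first concept and the second point of each pair. If $s=-1$, keep the second concept and the first point, and reverse the order. ∎

### 3.2 Privacy

Two samples are *neighbors* if they differ in one position. Measures $P,Q$ are *$(\epsilon,\delta)$-indistinguishable* if $P(E)\le e^\epsilon Q(E)+\delta$ and $Q(E)\le e^\epsilon P(E)+\delta$ for all events $E$.

**Definition 6 (Deniable algorithm).** An algorithm $A$ is *$\delta$-deniable* if for all neighbors $S,S'$ there is $\epsilon=\epsilon(S,S')<\infty$ such that $A(S)$ and $A(S')$ are $(\epsilon,\delta)$-indistinguishable.

Ordinary differential privacy requires a single $\epsilon$ for all pairs.

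Deniability implies that an event which is impossible on $S'$ has probability at most $\delta$ on $S$. Conversely, this condition on null events implies $\delta'$-deniability for every $\delta'>\delta$: take the Lebesgue decomposition of $A(S)$ with respect to $A(S')$ and truncate the density. Theorem 1 therefore holds under that condition too.

### 3.3 Set theory

We write $\kappa^+$ for the successor of a cardinal $\kappa$. GCH states that $2^\kappa=\kappa^+$ for all infinite $\kappa$, so it gives $\beth_k=\aleph_k$. Put $\exp_0(\kappa)=\kappa$ and $\exp_{r+1}(\kappa)=2^{\exp_r(\kappa)}$.

**Theorem 7 (Erdős–Rado [ER56]).** *Let $\kappa$ be infinite and let $|X|>\exp_{r-1}(\kappa)$. Every coloring of the $r$-subsets of $X$ with at most $\kappa$ colors is constant on the $r$-subsets of some set of size $\kappa^+$.*

**Lemma 8 (Kuratowski [Kur51]).** *Let $|\Lambda|\le\aleph_n$. There is a monotone map $\Gamma$ from finite subsets of $\Lambda$ to countable subsets of $\Lambda$, with $T\subseteq\Gamma(T)$, such that every set $T$ of size $n+1$ has an element $\pi\in\Gamma(T\setminus\{\pi\})$.*

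Appendix A recalls the short proof. Martin's axiom enters only through the following result.

**Theorem 9 (see [MS70]).** *Assume Martin's axiom, and let $X\subseteq\{0,1\}^{\mathbb N}$ satisfy $|X|<2^{\aleph_0}$. Every subset of $X$ is the intersection of $X$ with a countable union of closed sets.*

## 4 A lower bound for deniably learning thresholds

### 4.1 Proof overview

We keep the two-part plan of [ALMM19]. The first part finds a set on which the prediction at a point depends only on the point's position relative to the sample. Before applying Ramsey's theorem as they do, we use Theorem 7 to make $\epsilon$ uniform.

The second part shows that passing one sample point changes the prediction by at most about $\delta$. The uniform $\epsilon$ may be enormous, so the bound must not involve it. In place of the binary search of [ALMM19], we use the fact that inner products of bounded vectors cannot encode an arbitrarily long order with a fixed gap. This is the stability of Hilbert space [KM81], and we prove the form we need directly.

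### 4.2 Proof of Theorem 1

We work on the points that witness the thresholds. They form a linear order $X_0$ with $|X_0|>\beth_{m-1}$.

Call a sample *simple* if its points are distinct. Its *pattern* records, for each position, the label and the rank of the point within the sample. There are finitely many patterns. Write $A_S(z)=\Pr_{h\sim A(S)}[h(z)=+1]$, and let $\mathrm{ord}_S(z)$ be the number of sample points below $z$. Fix one example, and let $S^j$ be the result of putting it in position $j$ of $S$.

**Lemma 10 (Homogeneous sets).** *For every $\eta>0$ there are an infinite $X'\subseteq X_0$, a number $K$, and numbers $p^\tau_0,\dots,p^\tau_m$ for each pattern $\tau$, such that every simple sample $S$ over $X'$ with pattern $\tau$ satisfies:*

1. *$A(S)(E)\le K\cdot A(S^j)(E)+\delta$ for all positions $j$ and events $E$.*
2. *$|A_S(z)-p^\tau_i|\le\eta$ for every $z\in X'$ outside $S$, where $i=\mathrm{ord}_S(z)$.*

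**Lemma 11 (Small steps).** *In this setting, $|p^\tau_i-p^\tau_{i-1}|\le\delta+2\eta$ for all $\tau$ and $1\le i\le m$.*

We first derive the theorem. Let $D$ be uniform on $2n$ points of $X'$, with the lower half labeled $-1$ and the upper half labeled $+1$. Draw $S\sim D^m$, and independently draw $z^-$ and $z^+$ uniformly from the lower and upper halves. The expected loss equals
$$\frac12-\frac12\,\mathbb E\big[A_S(z^+)-A_S(z^-)\big].$$

Let $W$ count the sample points strictly between $z^-$ and $z^+$. Then $\mathbb EW=m\frac{n-1}{2n}\le \frac m2$. Except with probability at most $(m+2)^2/n$, all $m+2$ points are distinct. In that case the two lemmas give
$$A_S(z^+)-A_S(z^-)\le 2\eta+(\delta+2\eta)W .$$
The expected loss is therefore at least
$$\frac12-\frac{\delta m}4-\eta-\frac{\eta m}2-\frac{(m+2)^2}{2n}.$$
Taking $\eta$ small and $n$ large proves the inequality.

If $m\le\ell(H)$, then $H$ contains more than $\beth_{m-1}$ thresholds. For $\delta\le\frac1{2m}$ the inequality gives expected loss at least $\frac38-\gamma$, so the algorithm is not accurate. ∎

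### 4.3 Proof of Lemma 10

For each sample, deniability provides an integer $K$ for which Item 1 holds. Color an $m$-subset of $X_0$ by the least integer that works for all of the finitely many simple samples on it. Theorem 7 with $\kappa=\aleph_0$ gives an infinite set $X_1$ on which one integer $K$ works. For ordinary privacy this step is unnecessary, since we can take $K=e^\epsilon$.

Now consider an $(m+1)$-subset of $X_1$. For each $\tau$ and $i$, let $z$ be its $(i+1)$-st smallest point, and let $S$ be the sample with pattern $\tau$ on the other points. Round $A_S(z)$ down to a multiple of $\eta$, and color the subset by the list of these rounded values. There are finitely many colors, so the infinite Ramsey theorem gives the required $X'\subseteq X_1$. ∎

### 4.4 Proof of Lemma 11

Let $n=2^r$ and choose points of $X'$ in the order
$$x_1<\dots<x_{i-1}<w_1<z_1<w_2<\dots<z_{n-1}<w_n<x_{i+1}<\dots<x_m .$$
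Let $S_a$ be the sample with pattern $\tau$ on $w_a$ and the $x$'s. These samples differ only in one position $j$, so $Q=A(S_a^j)$ does not depend on $a$.

Let $\rho_a$ be the positive part of the signed measure $A(S_a)-KQ$. By Item 1 of Lemma 10, its mass is at most $\delta$. The remainder $A(S_a)-\rho_a$ has a density $u_a$ with respect to $Q$, satisfying $0\le u_a\le K$ and $\int u_a\,dQ\le1$. Hence $\|u_a\|^2\le K$ in $L^2(Q)$.

For an interval $I\subseteq\{1,\dots,n\}$, let $u_I$ be the average of $u_a$ over $a\in I$. Let $e_t$ be the average of $\|u_I\|^2$ over the dyadic intervals of length $2^t$. By the parallelogram law, $e_t-e_{t+1}$ is the average of $\frac14\|u_I-u_J\|^2$ over sibling intervals $I,J$ of length $2^t$. Since $e_0\le K$ and $e_r\ge0$, there are siblings $I<J$ with
$$\|u_I-u_J\|\le2\sqrt{K/r}.$$

Put $z=z_{\max I}$. Then $\mathrm{ord}_{S_a}(z)=i$ for $a\in I$, and $\mathrm{ord}_{S_a}(z)=i-1$ for $a\in J$. Average the probability of the event $h(z)=+1$ over $I$ and over $J$. The contributions of the densities differ by at most $\|u_I-u_J\|$, and those of the measures $\rho_a$ both lie in $[0,\delta]$. Thus
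$$|p_i^\tau-p^\tau_{i-1}|\le2\eta+\delta+2\sqrt{K/r}.$$
Let $r\to\infty$. ∎

## 5 Classes with few thresholds are deniably learnable

Throughout this section we assume GCH and put $k=\ell(H)$. Thus $H$ contains at most $\aleph_k$ thresholds.

### 5.1 Proof overview

We look for an accurate concept that can be narrowed down to countably many candidates after any one example is erased.

The first step achieves this with $\aleph_{k+4}$ candidates. We learn a concept $c$ from one batch of examples and let $a$ be the set of points in a second batch. We then find a concept $g$ that agrees with $c$ on $a$ and lies on two lists, one determined by $c$ and the other by $a$. One of the lists survives any single erasure.

The second step recovers the position of $g$ on the surviving list. Positions range over a fixed set of size $\aleph_{k+4}$. If we repeat the first step $O(k+1)$ times, Lemma 8 narrows down the positions in some repetition from those in the others.

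The two-list property is a version, for bipartite relations, of the Freese–Nation property of partial orders [FN78, FKS96]. We build the lists by a transfinite recursion in the manner of Davies [Dav63] and Milovich [Mil08]. The argument that extracts thresholds when the recursion fails adapts Shelah's argument on splitting types [She78].

### 5.2 Proof of Theorem 2

Put $\lambda=\aleph_{k+4}$.

**Lemma 12 (Interpolation).** *One can assign to each finite $a\subseteq X$ and each $c\in H$ sets $F(a),F(c)\subseteq H$ of size at most $\lambda$ with the following property. For all $a$ and $c$, some $g\in F(a)\cap F(c)$ agrees with $c$ on $a$.*

Enumerate each list, with repetitions if necessary, as $F(u)=\{F(u)_\xi:\xi<\lambda\}$. Let $\Gamma$ be given by Lemma 8 for $\Lambda=\lambda\times\lambda$. Put $\eta=1/(9\cdot256)$, and assume without loss of generality that $\delta\le\eta$. Let $n=O(d)$ be the sample size from Section 3.1 for this $\eta$.

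**The algorithm.** Split the sample $S$ into $r=2(k+4)$ blocks, each consisting of two batches of $n$ examples. In block $t$, choose the following by fixed rules.

- The set $a_t$ consists of the points of the first batch.
- The concept $c_t$ depends only on the second batch, and is consistent with it whenever possible.
- The concept $g_t\in F(a_t)\cap F(c_t)$ agrees with $c_t$ on $a_t$.
- The *address* $\pi_t=(\xi,\xi')$ satisfies $g_t=F(a_t)_\xi=F(c_t)_{\xi'}$.

Call $t$ *redundant* if $\pi_t\in\Gamma(\{\pi_s:s\ne t\})$. Non-redundant blocks have distinct addresses, so by Lemma 8 there are at most $k+4$ of them. At least half of the blocks are therefore redundant.

Define the countable set
$$G(S)=\big\{F(a_t)_\xi,\ F(c_t)_{\xi'}\ :\ t\le r,\ (\xi,\xi')\in\Gamma(\{\pi_1,\dots,\pi_r\})\big\}.$$
With probability $1-\delta$, output $g_t$ for a uniformly random redundant $t$. With probability $\delta$, draw the output from a distribution with full support on $G(S)$.

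**Deniability.** Let $S'$ be a neighbor of $S$, and let $t$ be redundant for $S$. We claim that $g_t\in G(S')$.

If block $t$ is unchanged, this follows from $T\subseteq\Gamma(T)$. Otherwise all other addresses are unchanged, so by redundancy and monotonicity $\pi_t$ belongs to $\Gamma$ of the addresses of $S'$. At least one of $a_t,c_t$ is also unchanged, and the claim follows.

Let $q>0$ be the least probability that $A(S')$ gives to any of these finitely many concepts $g_t$. Then $A(S)(E)\le q^{-1}A(S')(E)+\delta$ for every event $E$. The reverse inequality follows in the same way.

**Accuracy.** Each $c_t$ has expected loss at most $2\eta$. Given $c_t$, the concept $g_t$ is consistent with $n$ independent points labeled by $c_t$, so its expected disagreement with $c_t$ is at most $2\eta$. Hence $\mathbb E L_D(g_t)\le4\eta$. Since at least $r/2$ blocks are redundant, the output has expected loss at most
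$$\delta+\frac2r\sum_{t=1}^r\mathbb EL_D(g_t)\le9\eta=\frac1{256}.$$
The sample size is $2nr=O(d(k+1))$. ∎

### 5.3 Proof of Lemma 12

Put
$$\kappa=\aleph_k,\qquad\theta=\kappa^+,\qquad\sigma=\theta^{++}.$$
Then $\lambda=\sigma^+$, and GCH gives $\lambda^\sigma=2^\sigma=\lambda$.

Call a subset of $X$ *small* if its size is at most $\theta$. We prove the lemma for all small sets. Let $\Omega$ be the disjoint union of $H$ and the family of small sets, and enumerate it as $\{u_\alpha:\alpha<\mu\}$ for a cardinal $\mu$.

Fix well-orderings of $X$ and $H$. For $c\in H$ and $Y\subseteq X$, let $c[Y]$ be the first concept that agrees with $c$ on $Y$. For $x\in X$ and $G\subseteq H$, let $x[G]$ be the first point on which every member of $G$ takes the same value as on $x$. Call $N\subseteq\Omega$ *closed* if it satisfies the following conditions.

- **(C1)** If $Y$ is a union of at most $\sigma$ small sets from $N$, then $c[Y]\in N$ for every $c\in H$.
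- **(C2)** If $G\subseteq N\cap H$ and $|G|\le\theta$, then $\{x[G]\}\in N$ for every $x\in X$.
- **(C3)** Every union of at most $\theta$ small sets from $N$ belongs to $N$.

The next lemma is proved in Appendix B.

**Lemma 13 (Covering).** *There are sets $C_\gamma\subseteq\gamma$ for $\gamma<\mu$, each of size at most $\lambda$, such that every $Z\subseteq\mu$ of order type $\lambda^+$ satisfies $|Z\cap C_\gamma|\ge\sigma$ for some $\gamma<\sup Z$.*

We will construct closed sets $N_\gamma$ for $\gamma<\mu$, each of size at most $\lambda$, with $u_\gamma\in N_\gamma$. The *birth time* $b(u)$ is the least $\gamma$ with $u\in N_\gamma$. Write $N(u)=N_{b(u)}$ and $F(u)=N(u)\cap H$. The construction maintains two properties.

- **(N1)** If $\beta\in C_\gamma$, then $N_\beta\subseteq N_\gamma$.
- **(N2)** If $u\in N_\gamma$, then $N(u)\subseteq N_\gamma$.

Say that a small set $a'$ *controls $a$ on* $G\subseteq H$ if any two members of $G$ that agree on $a'$ also agree on $a$. The following lemma is the only place where we use the bound on the number of thresholds.

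**Lemma 14 (Earlier substitutes).** *Suppose the sets $N_\gamma$ with these properties have been defined for $\gamma<\alpha$, and let $M_\alpha$ be their union.*

1. *For every $c\in H$ there is a set $B_\alpha(c)\subseteq M_\alpha$ of at most $\lambda$ concepts such that, for each small set $a\in M_\alpha$, one of them agrees with $c$ on $a$.*
2. *For every small set $a$ there is a family $B_\alpha(a)\subseteq M_\alpha$ of at most $\lambda$ small sets such that, for each concept $c\in M_\alpha$, one of them controls $a$ on $F(c)$.*

To define $N_\alpha$, start from $\{u_\alpha\}\cup\bigcup_{\beta\in C_\alpha}N_\beta$. Close this set under (C1)–(C3), under adding $B_\alpha(u)$ for each member $u$, and under adding $N(u)$ for each member $u\in M_\alpha$.

Each rule takes at most $\sigma$ members as input and adds at most $\lambda$ objects. In (C1) and (C2) this is because there are at most $2^\sigma$ patterns of values. Since $\lambda^\sigma=\lambda$ and $\lambda$ is regular and exceeds $\sigma$, iterating $\lambda$ times gives a set of size at most $\lambda$ that is closed under all the rules. Properties (N1) and (N2) hold by construction.

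It remains to find $g$ for a given small set $a$ and concept $c$. We use induction on the pair $(b(a),b(c))$, ordered coordinatewise. This order is well-founded.

*Case $b(a)=b(c)$.* Then $F(a)=F(c)$, and we take $g=c$.

*Case $b(a)<b(c)=\alpha$.* Choose $c'\in B_\alpha(c)$ that agrees with $c$ on $a$. Since $b(c')<\alpha$, induction gives $g\in F(a)\cap F(c')$ that agrees with $c'$ on $a$. Since $c'\in N_\alpha$, property (N2) gives $F(c')\subseteq F(c)$.

*Case $b(c)<b(a)=\alpha$.* Choose $a'\in B_\alpha(a)$ that controls $a$ on $F(c)$. Since $b(a')<\alpha$, induction gives $g\in F(a')\cap F(c)$ that agrees with $c$ on $a'$. Both $g$ and $c$ lie in $F(c)$, so they agree on $a$. Finally, (N2) gives $F(a')\subseteq F(a)$. ∎

### 5.4 Proof of Lemma 14

Write $M=M_\alpha$. Both items use the following consequence of Lemma 13.

**Claim 15.** *For every sequence $(v_i)_{i<\lambda^+}$ in $M$ there is $\gamma<\alpha$ such that $v_i\in N_\gamma$ for at least $\sigma$ indices $i$.*

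*Proof.* If the birth times take at most $\lambda$ values, then one value occurs $\lambda^+$ times. Otherwise they include a set $Z\subseteq\alpha$ of order type $\lambda^+$. Take $\gamma<\sup Z\le\alpha$ from Lemma 13 and apply (N1). ∎

#### 5.4.1 Proof of Item 1

Suppose the item fails for $c$. We choose small sets $a_i\in M$ recursively for $i<\lambda^+$. For an index set $J$ put
$$c_J=c\Big[\bigcup_{j\in J}a_j\Big].$$
At stage $i$, consider the concepts $c_J$ that lie in $M$, where $J\subseteq i$ and $|J|\le\sigma$. There are at most $\lambda$ of them. By assumption we can choose $a_i\in M$ on which none of them agrees with $c$.

By Claim 15 there are $\gamma<\alpha$ and an index set $J$ of order type $\sigma$ with $a_j\in N_\gamma$ for all $j\in J$. Put $h_j=c_{J\cap j}$. By (C1), each $h_j$ lies in $N_\gamma\subseteq M$. Thus, for $i,j\in J$:

- If $i<j$, then $h_j$ agrees with $c$ on $a_i$.
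- If $j\le i$, then $h_j$ disagrees with $c$ somewhere on $a_i$.

Enumerate each $a_i$ by $\theta$, allowing repetitions. Color a pair $j<i$ by $(\xi,s)$, where $\xi$ is the first index in $a_i$ at which $h_j$ disagrees with $c$, and $s$ is the value of $h_j$ there. Since $\sigma=(2^\theta)^+$, Theorem 7 gives a homogeneous set of size $\theta^+$. Let $(\xi,s)$ be its color, and discard its least element.

For each remaining $i$, let $x_i$ be the $\xi$-th point of $a_i$, so that $c(x_i)=-s$. Then $h_j(x_i)=s$ for $j<i$, and $h_j(x_i)=-s$ for $j>i$. By Claim 5, $H$ contains $\theta^+>\kappa$ thresholds, a contradiction. ∎

#### 5.4.2 Proof of Item 2

Fix $a$. We describe a procedure that runs along a well-ordered sequence $(c_j)_{j\in J}$ of concepts in $M$ and collects points. Let $a_j$ be the set of points collected before step $j$. If $a_j$ controls $a$ on $F(c_j)$, skip the step. Otherwise take the lexicographically first triple
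$$g_j,\,g_j'\in F(c_j),\qquad z_j\in a,$$
such that $g_j$ and $g'_j$ agree on $a_j$, while $g_j(z_j)=+1$ and $g'_j(z_j)=-1$. Then collect the point
$$x_j=z_j[G_j],$$
where $G_j$ consists of all the concepts $g_i,g_i'$ selected up to and including step $j$. Write $a_J$ for the set of all collected points. The procedure is deterministic, so $a_j=a_{J\cap j}$.

Suppose the item fails for $a$. We choose concepts $c_i\in M$ recursively for $i<\lambda^+$. At stage $i$, consider the small sets $a_J$ that lie in $M$, where $J\subseteq i$ and $|J|\le\theta$. There are at most $\lambda$ of them, so we can choose $c_i$ such that none of them controls $a$ on $F(c_i)$.

By Claim 15 there are $\gamma<\alpha$ and an index set $J$ of order type $\theta^+$ with $c_j\in N_\gamma$ for all $j\in J$. Run the procedure along $J$. By (N2), all the selected concepts lie in $N_\gamma$. By (C2) and (C3), so does each set $a_{J\cap j}$. The choice of $c_j$ now shows that no step is skipped.

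Since $|a|\le\theta$, we can pass to $\theta^+$ indices that share the same point $z_j$. For these indices:

- If $j\le i$, then $g_j(x_i)=+1$ and $g'_j(x_i)=-1$.
- If $j>i$, then $g_j(x_i)=g'_j(x_i)$.

Color a pair $i<j$ by this common value. Since $\theta^+=(2^\kappa)^+$, Theorem 7 gives a homogeneous set of size $\kappa^+$. If its color is $-1$, apply Claim 5 to the concepts $g_j$. If it is $+1$, apply Claim 5 to the concepts $g'_j$. Either way $H$ contains $\kappa^+$ thresholds, a contradiction. ∎

## 6 Proper versus improper learning

This section proves Theorem 4. Item 2 follows from Theorem 1, because GCH gives $\aleph_\omega>\beth_k$ for every $k$.

### 6.1 Proof of Item 1

For proper learners we replace Theorem 7 by an ordered version of Kuratowski's free set argument. It needs no assumption on cardinal exponentiation.

**Lemma 16.** *Let $\Phi$ map finite subsets of $\omega_\omega$ to countable subsets of $\omega_\omega$. For every $n\ge1$ there is a set $Y=\{y_1<\dots<y_n\}\subseteq\omega_\omega$ such that*
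$$\Phi(Y\setminus\{y_i\})\cap[y_i,y_{i+1})=\emptyset\qquad\text{for all }i<n.$$

Let $A$ be a proper deniable learner with $m$ examples. Theorem 1 gives $m\ge2$. Let $\Phi(T)$ consist of those $\beta$ for which the threshold at $\beta$ has positive probability on some sample whose points lie in $T\cup\{0\}$. This map is monotone and its values are countable.

Apply Lemma 16 with $n=32m^2$. Let $D$ be uniform on $Y$, with the lower half labeled $-1$ and the upper half labeled $+1$.

Consider a sample $S$ from $D$ with distinct points $x_1<\dots<x_m$, and let $\beta\in[x_j,x_{j+1})$. Choose $i$ with $\beta\in[y_i,y_{i+1})$. All sample points other than $x_j$ lie in $Y\setminus\{y_i\}$. If we replace the example at $x_j$ by $(0,-1)$, the threshold at $\beta$ therefore has probability zero.

By deniability, $A(S)$ gives the thresholds in $[x_j,x_{j+1})$ total probability at most $\delta$. Summing over $j$, the output threshold lies outside $[x_1,x_m)$ with probability at least $\frac12$.

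With probability at least $2(\frac38)^2-\frac1{32}=\frac14$, the sample has distinct points and meets both the lowest and the highest three eighths of $Y$. In that case every threshold outside $[x_1,x_m)$ has loss at least $\frac18$. So $A$ has loss at least $\frac18$ with probability at least $\frac18$, and is not accurate. ∎

*Proof of Lemma 16.* We prove a stronger statement by induction on $n$, for all $\Phi$. If $Z$ is a closed unbounded subset of an ordinal $\gamma<\omega_\omega$ and has order type $\omega_n$, then $Y$ can be chosen inside $Z$, and the conclusion also holds for $i=n$ with $y_{n+1}=\gamma$. The lemma follows by taking $Z=\gamma=\omega_n$.

For $n=1$, the countable set $\Phi(\emptyset)\cap\gamma$ is bounded in $\gamma$. Choose $y_1\in Z$ above it.

Let $n\ge2$. For $\beta\in Z$, the union of $\Phi(T)\cap\gamma$ over all finite $T\subseteq Z\cap\beta$ has size at most $\aleph_{n-1}$, so it is bounded in $\gamma$. Choose $\beta^*\in Z$ above this union and above $\beta$.

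Start with $\beta_0=\min Z$, put $\beta_{\xi+1}=\beta_\xi^*$, and take suprema at limit stages. For $\xi\le\omega_{n-1}$ these ordinals lie in $Z$, because $Z$ is closed and $\gamma$ has cofinality $\omega_n$. Put
$$y_n=\beta_{\omega_{n-1}},\qquad Z'=\{\beta_\xi:\xi<\omega_{n-1}\}.$$
Every finite $T\subseteq Z'$ satisfies $\Phi(T)\cap[y_n,\gamma)=\emptyset$. The set $Z'$ is closed and unbounded in $y_n$ and has order type $\omega_{n-1}$. Apply the induction hypothesis to $Z'$ and the map $T\mapsto\Phi(T\cup\{y_n\})$. ∎

### 6.2 Proof of Item 3

The argument applies to every class of finite VC dimension on a domain $X$ with $|X|<2^{\aleph_0}$. Identify $X$ with a subset of $\{0,1\}^{\mathbb N}$. Let $G$ be the countable set of hypotheses that depend on finitely many bits.

We first show that each concept $c$ is a pointwise limit of members of $G$. By Theorem 9 there are closed sets $P_1,P_2,\dots$ covering $X$, and signs $s_1,s_2,\dots$, such that $c$ equals $s_i$ on $P_i\cap X$. Define $g^c_t(x)=s_i$, where $i$ is the least index such that some element of $P_i$ has the same first $t$ bits as $x$. Then $g^c_t\in G$.

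Fix $x$, and consider the first set $P_i$ that contains it. The finitely many earlier sets are closed and miss $x$, so for large $t$ they contain no sequence with the same first $t$ bits. Hence there is a least $t_c(x)$ such that $g_t^c(x)=c(x)$ for all $t\ge t_c(x)$.

The learner takes two batches of $n$ examples. It chooses a concept $c$ from the first batch, consistent with it whenever possible. It lets $t$ be the largest value of $t_c$ on the points of the second batch. With probability $1-\eta$ it outputs $g^c_t$, and with probability $\eta$ it draws from a fixed distribution with full support on $G$.

Any two output distributions give positive probability to every member of $G$ and differ on at most two members. They are therefore $(\epsilon,0)$-indistinguishable for some finite $\epsilon$.

Given $c$, a fresh point $x$ satisfies $t_c(x)>t$ with probability at most $\frac1{n+1}$, by exchangeability. For $n$ at least the sample size from Section 3.1, the expected loss is thus at most $3\eta+\frac1{n+1}$. This is below $\frac1{256}$ for suitable $\eta$ and $n$. ∎

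## 7 Conclusion

The $\log^*$ lower bound for thresholds persists with no bound on $\epsilon$, once the domain is measured on the scale of the beth numbers. Under GCH it is, together with the VC dimension, the only obstacle to learning.

Two questions remain. Under GCH, our bounds place the sample complexity between $\Omega(d+\ell(H))$ and $O(d(\ell(H)+1))$, and we do not know which is correct. We also do not know whether ZFC alone proves that every class of finite VC dimension containing only countably many thresholds has a deniable learner.

## A Proof of Lemma 8

For $n=0$ let $\Gamma$ be constantly $\Lambda$. For $n>0$, identify $\Lambda$ with an ordinal at most $\omega_n$. Each $\beta\in\Lambda$ has at most $\aleph_{n-1}$ predecessors, so induction gives a map $\Gamma_\beta$ on them. Put
$$\Gamma(T)=T\cup\bigcup_{\beta\in T}\Gamma_\beta(T\cap\beta).$$
This map is monotone and has countable values. If $|T|=n+1$ and $\beta=\max T$, then some $\pi\in T\cap\beta$ lies in $\Gamma_\beta((T\cap\beta)\setminus\{\pi\})$, which is contained in $\Gamma(T\setminus\{\pi\})$. ∎

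## B Proof of Lemma 13

The use of GCH to count bounded subsets is a standard device, as in [EH66]. We argue by induction on the cardinal $\mu$. If $\mu\le\lambda^+$, take $C_\gamma=\gamma$.

Let $\mu>\lambda^+$. Partition $\mu$ into consecutive intervals $I_\zeta=[\tau_\zeta,\tau_{\zeta+1})$, where $I_\zeta$ has order type $\mu_\zeta=\max(\lambda,|\tau_\zeta|)<\mu$. Applying the induction hypothesis inside each interval gives sets $C'_\gamma\subseteq I_\zeta\cap\gamma$ for $\gamma\in I_\zeta$.

Next fix an injection of $\tau_\zeta$ into $\mu_\zeta$. By GCH, at most $\mu_\zeta$ subsets of $\tau_\zeta$ have an image bounded in $\mu_\zeta$. List those of size $\sigma$ as $C''_\gamma$ for $\gamma\in I_\zeta$, padding with empty sets if necessary. Put $C_\gamma=C'_\gamma\cup C''_\gamma$.

Let $Z$ have order type $\lambda^+$. If a nonempty final segment of $Z$ lies in one interval, the sets $C'_\gamma$ give the conclusion.

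Otherwise, let $I_\zeta$ be the interval immediately after the one containing the $\lambda$-th element of $Z$. Then $|Z\cap\tau_\zeta|\ge\lambda$, and $Z$ has an element beyond $I_\zeta$. Order $Z\cap\tau_\zeta$ by the fixed injection and take its first $\sigma$ elements. Their image is bounded by the image of the next element, so they form a set $C''_\gamma$ with $\gamma\in I_\zeta$. This $\gamma$ is below $\sup Z$, as required. ∎
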